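# Regret Bounds for Competing with Stateful Policies from a Few Observations per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial online learning against a set of finite-state policies whose states react to the rewards they receive. The optimal regret is known to be of order $\sqrt T$ when all rewards are observed and $T^{1-o(1)}$ under bandit feedback. We consider the range in between, where the learner observes the rewards of $m$ actions per round. For any fixed number of policies and states, two observations already give regret $T^{1-\Omega(1)}$, and three give $\widetilde O(T^{2/3})$. In general, the optimal exponent of $T$ in the high-probability regret lies between $1/(2-2^{-m})$ and $1/(2-2^{2-m})$. It is therefore $1/2+\Theta(2^{-m})$, and no fixed number of observations gives $\sqrt T$ regret for all policy sets.

## 1 Introduction

Many decision rules have memory. A routing rule may leave a link after two bad days, and a pricing rule may raise its price after each sale. A learner that wants to do as well as the best of several such rules faces a difficulty that stateless experts do not cause. Once it misses the reward of the action a rule recommended, it no longer knows the state of that rule, and so it does not know what the rule recommends next.

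Feige, Koren and Tennenholtz [7] formalized this problem and found an exponential gap between two feedback models. If all rewards are observed, every policy can be simulated and the regret is $O(\sqrt T)$. If only the reward of the played action is observed, they prove an upper bound of $O(T\log\log T/\log^{1/4}T)$ and a lower bound of $\Omega(T/\log^{3/2}T)$. This leaves open how much feedback is needed to close the gap. Simulation takes one observation per policy or one per action. With fewer, the learner can lose the states of most policies immediately.

We answer this question for a learner that observes $m$ rewards of its choice in each round. Let
$$\beta_m=\frac1{2-2^{-m}},\qquad\text{so that}\quad \beta_0=1,\quad\beta_1=\tfrac23,\quad\beta_2=\tfrac47,\quad\beta_3=\tfrac8{15}.$$
For $m\ge3$ we give an algorithm with regret $\widetilde O(T^{\beta_{m-2}})$, whatever the fixed number of policies and states (Thm. 1). For $m=2$ we obtain regret $O(T^{1-\alpha})$, where $\alpha>0$ depends on that number (Thm. 2). We also prove that no algorithm has a high-probability exponent below $\beta_m$, and that the exponent stays above $1/2$ even in expectation (Thm. 3).

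## 2 Preliminaries

There are $n$ actions and $T\ge 8$ rounds. An oblivious adversary fixes a table of rewards $r_t:[n]\to[0,1]$. A *stateful policy* consists of $S$ states, an initial state, a map from states to actions, and a map from the current state and received reward to the next state. The learner is given $k$ such policies. We write $N=kS$.

In round $t$ the learner chooses an action $A_t$ and a set of at most $m$ actions containing $A_t$. It earns $r_t(A_t)$ and observes $r_t$ on the chosen set. Let $r_t^*$ be the reward in round $t$ of the best policy, run on its own from round 1. The regret is
$$\Delta=\sum_{t=1}^T\big(r_t^*-r_t(A_t)\big).$$
We define $e(m)$ as the infimum of all $\beta$ with the following property. For all $n,k,S$ there is a constant $C$ such that, for every $T$ and every policy set, some learner satisfies $\Pr(\Delta\le CT^\beta)\ge1-1/T$ on every table.

**Tracks.** A *track* stores a policy and a state, and advances them using one observation per round. To *draw* a track is to give it one of the $N$ policy–state pairs uniformly at random. A draw is *correct* if it selects the best policy in its true current state. This has probability $1/N$, and a correct track earns $r_t^*$ until it is redrawn. The *lead* of one reward sequence over another on an interval is the difference of their sums.

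**Score games.** A *score game* has $H$ steps and a fixed reference sequence $z_1,\dots,z_H\in[0,1]$. For each step $u$ there are $N$ fixed sequences of scores in $[0,1]$ for steps $u,\dots,H$, one of which is $z_u,\dots,z_H$. A draw at step $u$ selects one of these uniformly. A player controls $d$ tracks, sees their scores, and may redraw any of them before each step. We call the player a *$(d,H,\delta)$-solver* if in every score game
$$\mathbb E\sum_{u=1}^H\big(z_u-\text{largest score of its tracks at step }u\big)\le\delta H .$$
Merging steps into blocks and applying fixed maps into $[0,1]$ to the block scores gives another score game.

**Standard tools.** Hedge on $K$ experts, tuned for $R$ rounds, has regret at most $\sqrt{R\log K}$ on every prefix, measured by the mean reward of its mixture [4]. Exp3 on $K$ arms has expected regret at most $\sqrt{2RK\log K}$ against each fixed arm [2, 3]. Logarithms are natural unless marked, and $x_+=\max\{x,0\}$.

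## 3 Algorithm

Our algorithm (Alg. 1) uses $m=1+s+d$ tracks: one *anchor*, $s\ge 1$ *scouts* and $d$ *contenders*. It runs a series of trials, each with its own anchor and $H$ episodes. Set
$$U=T^{\beta_s},\qquad\kappa=5\log T,\qquad\Gamma=200NsU\log^2T,\qquad Z=3N\Gamma,\qquad\delta=\frac1{12sN^2}.$$
For $0\le j\le s+1$, let $h_j$ be $U^{2-2^{1-j}}$ rounded up to a power of two. Then
$$h_0=1,\qquad T\le h_{s+1}\le 2T,\qquad h_{j+1}/\sqrt{h_j}\le2U\quad(0\le j\le s).\tag{1}$$
The *level-$j$ windows* of an episode are consecutive intervals of length $h_j$, counted from its first round.

The learner plays by an outer copy of Hedge over two strategies:

- The *scout strategy* picks $j\in[s]$ uniformly. It follows scout $j$ with probability $q_j$ and the anchor otherwise.
- The *contender strategy* is an inner copy of Hedge over the anchor and the contenders.

Both copies are tuned for $T$ rounds. All the rewards they need are observed.

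**Algorithm 1** (input: $T$, $s$, and a $(d,H,\delta)$-solver; it stops after round $T$)

1. **Start a trial.** Draw the anchor. Restart the solver and the outer Hedge.
2. **Start an episode.** Let the solver make its draws for its next step. Restart the inner Hedge and set $G=0$.
3. **While** $G<\Gamma$, play a round:
   - For each $j\in[s]$, if a level-$j$ window begins, draw scout $j$ and set $W_j=T^{-2}$.
   - Set $q_j=W_j/(1+W_j)$. Play by the outer Hedge and observe the rewards of all tracks.
   - Let $x_j$ be the reward of scout $j$ minus that of the anchor. Set $W_j\leftarrow W_j\big(1+x_j/(2\sqrt{h_j})\big)$ and $G\leftarrow G+\sum_jq_jx_j$.
4. Report to the solver the score $\min\{1,X_+/Z\}$ of each contender, where $X$ is its lead over the anchor in this episode.
5. If the trial has had $H$ episodes, go to 1. Otherwise go to 2.

The scouts act as a clock. An episode ends when betting on them has gained $\Gamma$ over the anchor, and we show that the best policy is then ahead of the anchor by at most $Z$. The contenders recover all but $\delta Z$ of this lead per episode, on average.

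The remaining loss is repaid by the trials with a correct anchor. Such a trial can only end after the learner has beaten the best policy by about $H\Gamma/s$. A constant accuracy $\delta$ is therefore enough, and the slow rate of learning from a single track affects only the constant $H$.

## 4 Regret Analysis

We first analyze the scouts and construct the solvers. The first lemma says that betting on a scout costs almost nothing and captures any significant lead. It is the analysis of Prod with a favored expert [6, 14].

**Lemma 1.** *At any time in a level-$j$ window, let $X$ and $g$ be the sums of $x_j$ and of $q_jx_j$ over the window so far. Then $g\ge(X-\kappa\sqrt{h_j})_+-1/T$.*

*Proof.* Let $\eta=1/(2\sqrt{h_j})$. An update multiplies $1+W_j$ by $1+\eta q_jx_j\le e^{\eta q_jx_j}$. Hence
$$\eta g\ge\log(1+W_j)-T^{-2}\ge(\log W_j)_+-T^{-2}.$$
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\log W_j\ge-2\log T+\eta X-1/4$. Divide by $\eta$ and use $h_j\le2T$ and $T\ge8$. ∎

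The next lemma bounds what the learner can miss in one episode. A slow scout is drawn too rarely to detect a large lead reliably. However, a large lead in a long window must also be significant in shorter windows, where faster scouts detect it.

**Lemma 2.** *Given the past and the anchor, with probability at least $1-T^{-3}$ the lead of $r^*$ over the anchor in an episode is at most $Z$.*

*Proof.* Make the scouts' draws for all windows in advance. For a level-$j$ window $J$, let $X(J)$ be the lead of $r^*$ over the anchor on $J$, as if the anchor were kept until round $T$. Define
$$v(J)=\big(X(J)-\kappa\sqrt{h_j}\big)_+,\qquad\tilde v(J)=\min\{v(J),2\kappa U\}.$$
These numbers do not depend on the scouts, and they vanish at level 0.

Let $J'$ range over the level-$(j-1)$ windows in $J$. By (1), $v(J)\le\sum_{J'}v(J')+2\kappa U$, and therefore $v(J)\le\tilde v(J)+\sum_{J'}v(J')$. By induction, $v(J)$ is at most the sum of $\tilde v$ over the windows of levels $1,\dots,j$ contained in $J$.

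Let $V_\tau$ be the sum of $\tilde v$ over the windows of levels $1,\dots,s$ contained in the first $\tau$ rounds of the episode. These rounds split into complete windows, with at most $h_{j+1}/h_j$ of level $j$ for each $j=0,\dots,s$. By (1), the lead in these rounds is at most
$$V_\tau+2\kappa U(s+1).\tag{2}$$

Let $I(J)$ indicate that the draw for $J$ is correct. These indicators are independent, and $\mathbb Ee^{-bI(J)}\le e^{-b/(2N)}$ for $b\in[0,1]$. Apply this with $b=\tilde v(J)/(2\kappa U)$, then use Markov's inequality and a union bound over $\tau$. With probability at least $1-T^{-3}$, for all $\tau$,
$$\sum_JI(J)\tilde v(J)\ge\frac{V_\tau}{2N}-8\kappa U\log T,$$
where $J$ ranges over the windows counted in $V_\tau$.

Now let $\tau$ be the length of the episode minus one. After $\tau$ rounds $G<\Gamma$, so by Lem. 1 the left side is at most $\Gamma+s$. By (2), the lead over the whole episode is at most
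$$1+2\kappa U(s+1)+2N(\Gamma+s+8\kappa U\log T)\le3N\Gamma.\qquad∎$$

Our solvers are built from the *threshold rule* with parameter $\theta\ge0$. It draws a track, and redraws it whenever its average score since the last draw falls below $\theta$.

**Lemma 3.** *In a score game with $B$ steps, for any $\gamma>0$, the threshold rule has total score at least*
$$\theta\Big(B-Q-\frac1\gamma\sum_u(\theta+\gamma-z_u)_+\Big),$$
*where $Q$ is stochastically dominated by a geometric variable with mean $N$.*

*Proof.* A track kept for $\ell$ steps scores at least $\theta(\ell-1)$, so it suffices to count draws. Call a step bad if $z$ has average below $\theta$ on some interval starting there. Scanning from the left covers the bad steps by disjoint intervals of this kind. On each of them $\theta+\gamma-z_u$ has average at least $\gamma$. So there are at most $\gamma^{-1}\sum_u(\theta+\gamma-z_u)_+$ bad steps.

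Let $Q$ count the draws at the other steps. Each of these selects $z$ with probability at least $1/N$, and is then the last draw. ∎

Part (a) of the next lemma is a version of the upper bound of [7] and uses their choice of a random scale. Part (b) uses the width reduction idea of [12].

**Lemma 4.** *Let $1/\delta\ge2$ be an integer. There are $(d,H,\delta)$-solvers with*

*(a) $d=1$, $H\ge1/\delta$ and $\log H=O(\delta^{-4}\log(N/\delta))$;*

*(b) $d=O(\log(1/\delta))$ and $\log H=O(\log^2(N/\delta))$.*

*Proof.* (a) Let $\varepsilon=\delta/5$, $B=N/\varepsilon$, $B'=2\varepsilon^{-4}$, $L=\varepsilon^{-4}$ and $H=(BB')^L$. Choose $i\in\{0,\dots,L-1\}$ uniformly. Split time into blocks of $(BB')^i$ steps, scored by their averages, and into parents of $BB'$ blocks. In each parent run Exp3 for $B'$ rounds on the thresholds $0,\varepsilon,\dots,1-\varepsilon$. One round of Exp3 is a fresh run of the threshold rule on $B$ blocks. Its average regret is at most $\varepsilon$.

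In a given parent, let $\mu$ be the mean of $z$, and let $D$ be the mean absolute deviation of the block means from $\mu$. If $\mu\ge\varepsilon$, apply Lem. 3 with $\gamma=\varepsilon$ and a threshold in $[\mu-2\varepsilon,\mu-\varepsilon]$. The expected average score is at least $\mu-4\varepsilon-D/\varepsilon$. This bound is trivial if $\mu<\varepsilon$.

The mean squared deviations at the $L$ scales add up to the variance of $z$, which is at most 1. So $D$ averages to at most $L^{-1/2}=\varepsilon^2$, and the claim follows.

(b) Let $d=\lceil8\log(2/\delta)\rceil$, $w=(10Nd)^2$, $H=w^d$ and $\rho_i=(7w/8)^i$. An $i$-block is an aligned interval of $w^i$ steps. Write $z(J)$ and $c_i(J)$ for the total scores on $J$ of the reference and of track $i$. Set $b_0=0$. For an $(i+1)$-block $J$, set
$$b_{i+1}(J)=\sum_{i\text{-blocks }J'\subset J}\max\{b_i(J'),c_{i+1}(J')\}.$$
Then $b_i(J)$ is at most the sum over $J$ of the largest score at each step. In each $(i+1)$-block, track $i+1$ runs the threshold rule with $\theta=1/2$. Its steps are the $i$-blocks $J'$, with scores $\min\{1,(c_{i+1}(J')-b_i(J'))_+/\rho_i\}$.

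We show by induction that $z(J)-b_i(J)\le\rho_i$ for all $i$-blocks, except with small probability. This holds for $i=0$. Suppose it holds for $i$, and condition on the first $i$ tracks. The rescaled reference scores are then not truncated at 1.

If their average in $J$ is at most $7/8$, the claim for $J$ is immediate. Otherwise, Lem. 3 with $\gamma=1/2$ gives a total rescaled score of at least $(3w/4-Q)/2$. This is at least $w/8$ except with probability $e^{-w/(2N)}$, and the claim for $J$ follows again.

Finally, $(7/8)^d\le\delta/2$, and the total failure probability is at most $w^de^{-w/(2N)}\le\delta/2$. ∎

### 4.1 Bound for Three or More Observations

**Theorem 1.** *With either solver of Lem. 4, Alg. 1 satisfies, with probability at least $1-1/T$,*
$$\Delta=O\big(s^2N^4H\,T^{\beta_s}\log^3T\big).$$
*In particular:*

*(a) any $m\ge3$ observations give regret $C(N,m)\,T^{\beta_{m-2}}\log^3T$;*

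*(b) $s+O(\log(2Ns))$ observations give regret $e^{O(\log^2(2Ns))}\,T^{\beta_s}\log^3T$.*

*Proof.* We may assume $d<T$, since otherwise $H\ge T$ and the bound is trivial. Each copy of Hedge then has regret at most $\sqrt{T\log T}\le U\log T$. By Azuma's inequality we may replace the learner's rewards by their means under its mixture. This costs $O(\sqrt{T\log T})$ with probability at least $1-T^{-2}$.

Consider one trial. Its episode boundaries depend only on the anchor and the scouts. Given these, the contenders face a score game in which $z_u$ is the score of $r^*$ in episode $u$. If time runs out, pad this game with zero scores. Let $R\in[-H,H]$ be the sum of $z_u$ minus the largest contender score. Then $\mathbb ER\le\delta H$ for every value of the anchor.

Let $\mathcal E$ be the event that the conclusion of Lem. 2 holds in all episodes. It has probability at least $1-T^{-2}$. On $\mathcal E$, comparison with the contender strategy bounds the regret of the trial by $ZR+2HU\log T$.

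If the anchor is correct, then $R\le0$. If in addition the trial is completed, the scout strategy leads $r^*$ by at least $\Gamma/s$ in each episode. The regret of the trial is then at most $-H\Gamma/s+U\log T$. Define
$$Y=2HU\log T+\begin{cases}-H\Gamma/s&\text{if the anchor is correct},\\ ZR&\text{otherwise}.\end{cases}$$
Only the last trial can be incomplete. So on $\mathcal E$ the total regret is at most $H\Gamma$ plus the sum of $Y$ over all trials.

Given the previous trials, and without conditioning on $\mathcal E$, we have $|Y|\le4N\Gamma H$ and
$$\mathbb EY\le2HU\log T+\delta ZH-\frac{H\Gamma}{sN}\le-\frac{H\Gamma}{2sN}.$$
By Hoeffding's lemma, $\mathbb Ee^{\lambda Y}\le1$ for $\lambda=1/(16sN^3\Gamma H)$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-T^{-2}$, every partial sum of the $Y$'s is at most $32sN^3\Gamma H\log T$.

Substituting $\Gamma$ gives the bound, and the three failure probabilities sum to at most $1/T$. Parts (a) and (b) follow from the two parts of Lem. 4. ∎

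The exponent in Thm. 1 does not depend on the number of policies, states or actions. Since $\Delta\le T$, the same bounds hold in expectation.

### 4.2 Bound for Two Observations

With two tracks there is no room for a scout beside the anchor and a contender. We instead scout briefly and use the result to predict the size of the next leads.

In a score game, let $P_u$ be the expected score at step $u$ of a draw made at step $u$, so that $z_u\le NP_u$. Bars denote averages over the game.

**Lemma 5.** *For each $N$ there are an integer $B\ge2$ and a number $\alpha_0>0$ with the following property. For all $M=B^{2L}$ with $L\ge 1$, some one-track strategy has expected average score at least $\bar z-\bar P/N-NM^{-\alpha_0}$ in every score game with $M$ steps.*

*Proof.* Take the solver of Lem. 4(a) with $\delta=1/(3N^2)$, and let $B=H+1$. Choose $i\in\{0,\dots,L-1\}$ uniformly. Split time into blocks of $B^{L+i}$ steps and into groups of $B$ blocks, numbered $0,\dots,H$. In block 0 of a group, redraw at every step and record the average score $\widehat P$. On the other blocks run the solver, with block averages divided by $N\widehat P$ and truncated at 1. If $\widehat P=0$, act arbitrarily.

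Write $z_b,P_b$ for block averages. Let $\mu$ be the group mean of $P$, and let $D=\sum_b|P_b-\mu|$. We have $\mathbb E\widehat P=P_0\le\mu+D$ and $\mathbb E|\widehat P-P_0|\le B^{-L/2}$. The expected shortfall per step in the group is at most
$$\frac1B\Big(NP_0+\delta HNP_0+N\sum_{b\ge1}\mathbb E|P_b-\widehat P|\Big)\le2N\delta\mu+3ND+NB^{-L/2}.\tag{3}$$
The three terms on the left account for block 0, the solver and the truncation.

Let $\phi(x)=x\log x$ and $\Phi=B^{-1}\sum_b\phi(P_b)-\phi(\mu)$. Pinsker's inequality gives $D\le B\sqrt{2\mu\Phi}$. Summed over the $L$ scales, the averages of $\Phi$ over groups telescope to at most $-\phi(\bar P)$. By Cauchy–Schwarz, $D$ averages to at most $B\bar P\sqrt{2\log(1/\bar P)/L}$.

Let $c=\delta^2/(18B^2)$. If $\bar P\ge e^{-cL}$, then (3) averages to at most
$$3N\delta\bar P+NB^{-L/2}=\bar P/N+NM^{-1/4}.$$
Otherwise the shortfall is at most $\bar z\le Ne^{-cL}=NM^{-c/(2\log B)}$. ∎

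**Theorem 2.** *For each $N$ there are $\alpha>0$ and $C$ such that a learner with two observations per round has $\Delta\le CT^{1-\alpha}$ with probability at least $1-1/T$.*

*Proof.* For large $T$, take the largest $M=B^{2L}$ with $M^5\le T$. A window has $M$ rounds, a phase has $M$ windows, a period has $M$ phases, and a run has $M$ periods. Each run starts afresh by drawing an anchor.

In each window the learner uses Hedge on the anchor and a second track. The score of a track in a window is the positive part of its lead over the anchor, divided by $M$.

In each period, a new copy of Exp3 chooses, phase by phase, between two ways to run the second track. One is the strategy of Lem. 5, and the other redraws in every window. At the end of the period, the anchor is redrawn with probability equal to the average score of the second track.

Fix a period and its anchor, and let $y$ be the expectation of this average score. With $\varepsilon=NM^{-\alpha_0}+2M^{-1/2}$, and with bars now averaging over the period,
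$$y\ge\max\{\bar P,\ \bar z-\bar P/N\}-\varepsilon .$$
The expected regret per round is at most $\bar z-y+\varepsilon$. This is always at most $y/N+3\varepsilon$. If the anchor is correct, then $\bar z=0$ and it is at most $-y+\varepsilon$.

Let $a$ be the expected number of redraws of the anchor in a run, and let $a^*$ be the expected number that remove a correct anchor. At most one correct anchor is never removed, so $a^*\ge a/N-1$. Since $y$ is the probability of a redraw, the expected regret per round over the run is at most
$$(a/N-a^*)/M+3\varepsilon\le1/M+3\varepsilon .$$
There are at least $M$ independent runs and at most $T/M$ leftover rounds. Hoeffding's inequality adds $O(T\sqrt{\log T/M})$ to the regret. As $M\ge T^{1/5}/B^2$, the theorem follows. ∎

### 4.3 Lower Bound

We now show that a hierarchy of time scales is necessary. A small advantage can be found only by following a policy for a long time. The observation used for this is unavailable, during that time, to look for larger and shorter advantages.

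**Theorem 3.** *Let $m\ge1$ and $\nu\ge2$ be integers, and let $T\ge64m^2$ be a power of two. Put*
$$n=k=S=34m(m+1)\nu,\qquad\omega=\frac{T^{-4/\nu}}{50\nu^2\sqrt{m\log_2T}},\qquad\zeta_m=\frac12+\frac3{2(4^{m+1}-1)}.$$
*There is a policy set such that, for every learner with $m$ observations per round,*

*(a) on some table, $\Pr\big(\Delta\ge\omega T^{\beta_m}-3\sqrt{T\log T}\big)>1/T$;*

*(b) on some table, $\mathbb E\Delta\ge\omega T^{\zeta_m}/(4m)-1$.*

*Proof.* We use random tables. Averaging then gives fixed ones.

**Policies.** There are $n$ hidden arms, each producing an independent Bernoulli bit in each round. Independent uniform permutations $\sigma_t$ assign arms to actions. Action $\sigma_t(a)$ has reward
$$\frac12\Big(\text{bit of arm }a\text{ in round }t+\frac{\sigma_{t+1}(a)-1}{nT}\Big).$$
As in [7], each policy decodes its next action from its last reward. The $n$ policies differ in their first action, so each follows one arm. The encoding changes total rewards by less than 1.

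The learner can keep observing an arm it observed in the previous round. Any other observation gives a uniform sample, without replacement, from the arms it did not observe in the previous round. A *hold* is a maximal interval in which one arm is observed in every round. The holds are determined by the learner's *view*, meaning its observations and coins. At most $m$ holds contain any round.

**Means.** Fix powers of two $1=h_0\le h_1\le\dots\le h_{m+1}=T$, to be chosen at the end. Level-$j$ windows are now the aligned intervals of length $h_j$ in $[T]$. For $0\le j\le m$, let
$$\gamma=\tfrac12T^{-4/\nu},\qquad\ell_j=2h_j\log_2T,\qquad\varepsilon_j=\frac{\gamma}{4\sqrt{m\ell_j}}.$$
Each arm has a type $(j,i)$, with $0\le j\le m$ and $0\le i<\nu$, and one of $34m$ colors. Under the null law $\mathbb P_0$ its mean is
$$\tfrac12+\varepsilon_j\big(\cos((2i+1)\pi/\nu)-\cos(\pi/\nu)\big)\le\tfrac12.$$

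Fix $j$ and a level-$(j+1)$ window $I$. Let $\Sigma$ be the set of the $\nu$ arms with color 1 and first type coordinate $j$. The law $\mathbb P_{j,I}$ changes their means, during $I$ only, to
$$\tfrac12+\varepsilon_j\big(\cos(2i\pi/\nu)-\cos(\pi/\nu)\big).$$
Under $\mathbb P_{j,I}$, the arm $i=0$ of $\Sigma$ has the largest mean in every round. During $I$, its mean exceeds that of every arm outside $\Sigma$ by at least $\varepsilon_j(1-\cos(\pi/\nu))\ge2\varepsilon_j/\nu^2$.

For $p<\nu$, the sum $\sum_i\cos^p((2i\pi+\varphi)/\nu)$ does not depend on $\varphi$, as one sees by expanding in complex exponentials. By Newton's identities, every symmetric polynomial of degree below $\nu$ has the same value on the old and the new means of $\Sigma$.

**Step 1: some window is neglected.** Call $(j,I)$ *stale* if every hold that contains a level-$j$ window inside $I$ contains all of $I$. If $(j,I)$ is not stale, some level-$j$ window in $I$ is contained in strictly more holds than $I$ is. If no pair were stale, descending from $[T]$ would produce a round contained in $m+1$ holds.

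So some pair is always stale. There are $T/h_{j+1}$ pairs for each $j$, and hence we can fix a pair with
$$\mathbb P_0\big((j,I)\text{ is stale}\big)\ge\frac{h_{j+1}}{(m+1)T}.\tag{4}$$

**Step 2: the learner meets $\Sigma$ only briefly.** A *visit* is a maximal interval in $I$ during which some arm of $\Sigma$ is observed in every round. Let $F$ be the event that:

1. no arm of $\Sigma$ is observed in the round before $I$;
2. every visit is shorter than $\ell_j$;
3. arms of $\Sigma$ are played in at most half of the rounds of $I$.

Under $\mathbb P_0$, the bits depend only on types. The law of the type of a new hold depends only on how many arms of each type are excluded from the sample. We may therefore generate the whole view and all types first, and color the holds afterwards in order of their starting times. Each color is uniform among at least $32m$ available colors.

Fix the types and a view in which $(j,I)$ is stale. At most $2m$ holds contain $I$ or the round before it. One of them has color 1 with probability at most $1/16$.

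Every hold that does not contain $I$ meets $I$ in fewer than $2h_j$ rounds. It thus contains at most one multiple of $2h_j$ in $I$. A visit of length $\ell_j$ made of such holds needs color 1 at $\log_2T$ consecutive multiples. Each of these has conditional probability at most $1/32$, so the total probability is at most $T\cdot32^{-\log_2T}=T^{-4}$.

By Markov's inequality, condition 3 fails with probability at most $1/16$. Thus
$$\mathbb P_0\big(F\mid(j,I)\text{ is stale}\big)\ge\tfrac34.\tag{5}$$

**Step 3: brief visits reveal almost nothing.** We show that
$$\mathbb P_{j,I}(F)\ge\mathbb P_0(F)-T^{-3}.\tag{6}$$
The two processes agree before $I$. Stop both if condition 1 or 2 fails. In the round before a visit, no arm of $\Sigma$ is observed, so all later sampling treats these arms symmetrically. We may therefore permute their means by a fresh uniform permutation $\psi$ at the start of each visit. This changes neither the law of the view nor the probability of $F$.

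Fix the history, including arm identities, up to the start of a visit. Let $\mathbb Q$ be the law of its continuation to the end of the visit when all bits from $\Sigma$ are fair. There are at most $m\ell_j$ such bits. Write them as signs $\xi_o$, coming from arms $i_o$.

If the means of $\Sigma$ are $(1+u_i)/2$, the continuation has density $f_u(1)$ with respect to $\mathbb Q$, where
$$f_u(\lambda)=\mathbb E_\psi\prod_o\big(1+\lambda\xi_ou_{\psi(i_o)}\big).$$
The coefficient of $\lambda^p$ is a symmetric polynomial of degree $p$ in $u$. For $p<\nu$ it is the same under both laws.

Under both laws $|u_i|\le4\varepsilon_j$. For complex $\lambda$ with $|\lambda|=1/\gamma$, Jensen's inequality and conditioning on one bit at a time give
$$\mathbb E_{\mathbb Q}|f_u(\lambda)|^2\le\big(1+16\varepsilon_j^2/\gamma^2\big)^{m\ell_j}\le e.$$
By Cauchy's formula, the coefficient of $\lambda^p$ has mean absolute value at most $\sqrt e\,\gamma^p$. The two continuations therefore differ in total variation by at most $\sqrt e\sum_{p\ge\nu}\gamma^p\le T^{-4}$.

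Outside visits the two processes have the same dynamics. Coupling them through at most $T$ visits proves (6).

**Step 4: the regret.** Let $\Delta'\ge0$ be half the sum over rounds of the largest mean minus the mean of the played arm. By (4)–(6), $\mathbb P_{j,I}(F)\ge h_{j+1}/(4mT)$. On $F$,
$$\Delta'\ge\frac{h_{j+1}\varepsilon_j}{2\nu^2}\ge\frac{2\omega h_{j+1}}{\sqrt{h_j}}.$$
One arm has the largest mean throughout, so $\mathbb E\Delta\ge\mathbb E\Delta'-1$. By Azuma's inequality, $\Delta\ge\Delta'-3\sqrt{T\log T}$ with probability at least $1-T^{-2}$.

For (a), let $h_j$ be $T^{\beta_m(2-2^{1-j})}$ rounded up to a power of two. Then $h_{j+1}/\sqrt{h_j}\ge T^{\beta_m}/2$. Also $h_{j+1}\ge\sqrt T\ge8m$, so $\mathbb P_{j,I}(F)\ge2/T$.

For (b), let $h_j$ be $T^{1-x_j}$ rounded up to a power of two, where $x_j=(4^{m+1-j}-1)/(4^{m+1}-1)$. Since $x_j-4x_{j+1}=3/(4^{m+1}-1)$, we get $h_{j+1}^2/(T\sqrt{h_j})\ge T^{\zeta_m}/2$. ∎

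Combining the upper and lower bounds gives our main conclusion.

**Corollary 1.** *(a) For all $m\ge2$, $\beta_m\le e(m)\le\beta_{m-2}$. Hence $e(m)=1/2+\Theta(2^{-m})$.*

*(b) Let $T$ be a large power of two, and consider policy sets with $n,k,S\le\log^2T$. Then $O(\log\log T)$ observations per round suffice for regret $\sqrt T\,e^{O((\log\log T)^2)}$. With at most $\frac14\log_2\log T$ observations, the worst-case expected regret is at least $\sqrt T\,e^{\Omega(\sqrt{\log T})}$.*

*Proof.* For (a), the upper bound is Thm. 1(a), or is trivial if $m=2$. The lower bound is Thm. 3(a) with arbitrarily large constant $\nu$. Note that $\beta_m=1/2+1/(2^{m+2}-2)$. For (b), use Thm. 1(b) with $s=\lceil\log_2\log T\rceil$ and Thm. 3(b) with $\nu=\log_2T$. ∎

## 5 Computational Complexity

In each round, Alg. 1 advances $m$ policies by one step and performs $O(m)$ arithmetic operations. It accesses the policy set only by sampling policy–state pairs. The solver is updated once per episode. An update takes $O(sN^2)$ operations for the solver of Lem. 4(a) and $O(d)$ for that of Lem. 4(b). With the latter, the algorithm stores only $m$ policy–state pairs and $O(m)$ numbers.

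## 6 Related Work

The closest work is that of Feige et al. [7], who introduced the model and treated $m=1$. We take from them the idea of guessing a state, the random scale in Lem. 4(a), and the use of rewards to encode the next action. Prediction at a random scale also appears in work of Drucker [5]. To our knowledge, no bound of the form $T^{1-\Omega(1)}$ was known with a number of observations independent of $T$, $n$ and $k$.

Seldin et al. [15] study prediction when only a few experts can be observed in each round. For stateless experts, the number of observations affects the factor in front of $\sqrt T$. For stateful policies, Cor. 1 shows that it affects the exponent.

Our setting is also related to learning from experts with little memory. Peng and Zhang [12] and Peng and Rubinstein [11] sample experts and evaluate them only while they are stored. The latter obtain nearly $\sqrt T$ regret with polylogarithmic memory. The number of stored experts in these algorithms grows with $T$, whereas Thms. 1(a) and 2 use a constant number of tracks.

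The exponents $\beta_m$ and the grid (1) are familiar from batched bandits [8, 13], and similar rates arise in multi-pass streaming bandits [1]. There the limited resource is the number of successive batches or passes. Here it is the number of nested holds. Step 3 of our lower bound uses moment matching [10] with Chebyshev nodes, as in [9].

## 7 Future Work and Conclusion

We have not determined $e(m)$ exactly: our bounds differ by two observations. The lower bound accounts for one observation per scout, while the algorithm also needs an anchor and a contender. The lower bound of [7] gives $e(1)=1$, which suggests that $e(m)=\beta_{m-1}$.

For two observations, the exponent in Thm. 2 tends to 1 as $N$ grows, and we do not know whether this is necessary. For expected regret, our bounds place the exponent between $1/2+\Omega(4^{-m})$ and $1/2+O(2^{-m})$. The constant in Thm. 1(a) is exponential in a polynomial of $N$ and $m$. Thm. 1(b) makes it quasi-polynomial using logarithmically many more observations, and it would be useful to make it polynomial.

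The nearly linear regret against a fixed set of stateful policies is thus specific to observing a single reward per round. A second observation makes the average regret decay polynomially. With more observations, the optimal exponent approaches $1/2$ geometrically without reaching it.
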